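# A Short Proof of the Separations for Learning and Co-learning Minimal Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber and Wiehagen compared, in Kolmogorov numberings, the strategies that find minimal programs by erasing, by increasing their conjectures, and by decreasing them. We give a short, self-contained proof of their separation results. Three of the four separations were known for every Kolmogorov numbering. We obtain all three from one counting lemma, without constructions in stages, using functions that change value at most once. The fourth was known for some Kolmogorov numbering, and we shorten its proof as well. By a separate argument we also show that it holds in every Kolmogorov numbering, as those authors conjectured.

## 1 Introduction

In [7] Jain, Kinber and Wiehagen studied how the minimal program of a recursive function can be found by erasing other programs, a mode of inference introduced in [5]. The learner may be required to erase everything but the minimal program (**MinCoAll**), at least all incorrect programs (**MinCoSuper**), or only incorrect programs (**MinCoSub**). The last criterion amounts to learning with increasing conjectures (**MinIncEx**), whose dual is learning with decreasing conjectures (**MinDecEx**).

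In some Gödel numberings all these criteria coincide. The main result of [7], stated there as Theorems 5–8, is that Kolmogorov numberings separate them. Earlier separations in such numberings are due to Freivalds and Jain [4], and the subject was taken up again in the journal article [6].

Most of the work in [7] goes into Theorems 6 and 7. Each is proved by a construction in stages, on intervals divided into rapidly growing subintervals, which defeats the first $i$ machines in the $i$-th interval. Stages are needed because an arbitrary machine may never make the move that the construction is waiting for. At the end, the resulting class is covered by finitely many learnable classes, and one of these is selected.

We reverse this order. We first write down finitely many candidate classes and suppose that none of them witnesses the separation. This leaves a fixed finite set of machines, *all known to succeed on the same constant functions*. The move we wait for is then certain to occur, and one search finds a segment on which all the machines have made it. Extending this segment by a constant gives the contradiction. The stages, the subintervals and their growth estimates all disappear.

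Several ingredients are borrowed. Guessing the $r$-th of boundedly many short consistent programs is a device of Freivalds [1, 2], also used in [7]. The weaknesses we exploit are those found in [7]: a monotone learner cannot return to a program it has passed, and a **MinCoSuper** learner leaves disjoint sets of programs unerased on different functions. The slow erasing in Theorem 1 and the reserved total programs in Theorem 4 also come from [7], as does the practice of devoting a block of programs to each index. Related counts of minimal programs appear in [8].

Theorems 1–4 below are Theorems 5–8 of [7], and their proofs are complete by the end of Section 4.2. Section 4.3 goes further and proves the conjecture stated after Theorem 8 of [7]. We know of no earlier proof of that conjecture and no earlier simplification of the separations, though we have consulted [4] and [6] only in abstract.

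## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers and $\mathcal R$ is the set of total recursive functions. We fix a standard Gödel numbering $\varphi$ and a pairing function $\langle\cdot,\cdot\rangle$. Every partial recursive function has infinitely many $\varphi$-indices [3]. Let $I_n=\{y \mid 2^n\le y<2^{n+1}\}$.

A *segment* is a finite sequence of numbers. We write $\Lambda$ for the empty segment and $f[t]$ for $(f(0),\dots,f(t-1))$. Juxtaposition denotes concatenation, $x^t$ is the segment of $t$ copies of $x$, and $\sigma y^\infty$ is the function that begins with $\sigma$ and then has the constant value $y$. We write $\sigma\subseteq h$ if the partial function $h$ begins with $\sigma$.

A *numbering* is a uniformly partial recursive sequence of functions. It is a *Gödel numbering* $\psi$ if for every numbering $\eta$ there is a recursive $p$ with $\eta_y=\psi_{p(y)}$ for all $y$. It is a *Kolmogorov numbering* if, moreover, $p$ can be chosen with $p(y)\le\max(cy,c)$ for a constant $c$ depending on $\eta$.

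Let $\mu(h)$ be the least $\psi$-program for the partial recursive function $h$. In Sections 4.1 and 4.3 we use only the following property of a Kolmogorov numbering $\psi$.

**(K)** For every numbering $\eta$ there is a $c\in N$ such that $\mu(\eta_y)<cy$ for all $y\ge1$.

### 2.2 Criteria of Inference

A *machine* is a total computable map from segments to $N\cup\{?\}$. Its outputs other than ? are its *conjectures*.

**Definition 1** [7] $\mathbf M$ $\mathbf{MinEx}_\psi$-*identifies* $f\in\mathcal R$ if $\mathbf M(f[t])=\mu(f)$ for all large $t$. The criteria $\mathbf{MinIncEx}_\psi$, $\mathbf{MinDecEx}_\psi$ and $\mathbf{MinFin}_\psi$ require in addition that the conjectures on $f$ be, respectively, nondecreasing, nonincreasing and all equal.

The name of a criterion also denotes the collection of classes $\mathcal C\subseteq\mathcal R$ all of whose members are identified by a single machine.

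## 3 Definitions of Co-learning

We say that $\mathbf M$ *erases* $q$ on a function or segment if it outputs $q$ on some initial segment of it.

**Definition 2** [7] $\mathbf M$ identifies $f\in\mathcal R$ according to

- $\mathbf{MinCoAll}_\psi$, if on $f$ it erases exactly the programs other than $\mu(f)$;
- $\mathbf{MinCoSuper}_\psi$, if on $f$ it erases every $q$ with $\psi_q\ne f$ and does not erase $\mu(f)$;
- $\mathbf{MinCoSub}_\psi$, if on $f$ it erases every $q<\mu(f)$ and no program for $f$.

We describe machines as processes that read $f$ and may wait for computations to halt. To obtain a total machine, simulate $t$ steps of the process on input $f[t]$. A conjecturing machine repeats its latest conjecture, an erasing machine outputs the erased programs one at a time, and either outputs ? when it has nothing to report.

## 4 Results

We first recall the inclusions that hold in any numbering.

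**Proposition 1** [7]
$$\mathbf{MinFin}_\psi\subseteq\mathbf{MinCoAll}_\psi\subseteq\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinCoSub}_\psi=\mathbf{MinIncEx}_\psi\subseteq\mathbf{MinEx}_\psi,$$
$$\mathbf{MinFin}_\psi\subseteq\mathbf{MinDecEx}_\psi\subseteq\mathbf{MinEx}_\psi .$$

PROOF. To pass from **MinFin** to **MinCoAll**, erase everything but the first conjecture. To pass from **MinCoSuper** or **MinCoSub** to **MinIncEx**, conjecture the least program not yet erased. To pass from **MinIncEx** to **MinCoSub**, erase everything below each conjecture. The other inclusions hold by definition. ■

### 4.1 Kolmogorov Numberings

Fix a Kolmogorov numbering $\psi$. The constant in (K) can be made independent of $\eta$ if we ask for the bound only on infinitely many blocks.

**Lemma 1** *There is a $c\in N$ such that, for every numbering $\eta$, there are infinitely many $n$ with $\mu(\eta_y)<cy$ for all $y\in I_n$.*

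PROOF. Let $\tau_y(x)=\varphi_n(\langle y,x\rangle)$ for $y\in I_n$, and take $c$ from (K) for $\tau$. Whenever $n$ is a $\varphi$-index of $\langle y,x\rangle\mapsto\eta_y(x)$, we have $\tau_y=\eta_y$ for all $y\in I_n$. ■

Fix this $c$ and put $b_n=c2^{n+1}$. Throughout this subsection $r$ ranges over $\{1,\dots,4c\}$. Enumerate the sets
$$X(\sigma,y)=\{q<cy\mid \sigma y\subseteq\psi_q\}$$
uniformly and without repetitions. Let $a_r(\sigma,y)$ be the $r$-th element to appear, so that $a_r$ is partial recursive. Call $(\sigma,y)$ *$r$-good* if $a_r(\sigma,y)=\mu(\sigma y^\infty)$, and *good* if it is $r$-good for some $r$. For a good pair with $y\in I_n$ we have $\mu(\sigma y^\infty)<cy<b_n$.

**Lemma 2** *For every recursive sequence of segments $\sigma_0,\sigma_1,\dots$ there are infinitely many $n$ such that $(\sigma_n,y)$ is good for at least $2^{n-1}$ numbers $y\in I_n$.*

PROOF. Apply Lemma 1 to the numbering given by $\eta_y=\sigma_ny^\infty$ for $y\in I_n$. For each $n$ it provides, and each $y\in I_n$, the set $X(\sigma_n,y)$ contains $\mu(\sigma_ny^\infty)$. These $2^n$ sets are disjoint subsets of $[0,b_n)$, so at most $b_n/(4c)=2^{n-1}$ of them have more than $4c$ elements. The others give good pairs. ■

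Each of the next three proofs defines classes $\mathcal C_1,\dots,\mathcal C_{4c}$ and shows that one of them is a witness.

**Theorem 1** $(\forall$ *Kolmogorov numbering* $\psi)\,[\mathbf{MinCoAll}_\psi-\mathbf{MinDecEx}_\psi\ne\emptyset]$.

PROOF. Let $z=\mu(0^\infty)$ and
$$\mathcal C_r=\{0^\infty\}\cup\{0^ty^\infty\mid (0^t,y)\text{ is $r$-good and }\mu(0^ty^\infty)\ge t\}.$$
The following machine shows that $\mathcal C_r\in\mathbf{MinCoAll}_\psi$. For each $q\ne z$, it erases $q$ if the input begins with $0^{q+1}$. If the input begins with $0^ty$, where $y\neq0$, it also computes $a_r(0^t,y)$ and erases every other program.

Suppose each $\mathcal C_r$ is $\mathbf{MinDecEx}_\psi$-identified by a machine $\mathbf M_r$. Apply Lemma 2 with $\sigma_n=0^n$. Among the $n$ it provides, take one so large that $z<n<2^{n-1}$ and $\mathbf M_r(0^n)=z$ for all $r$. The good pairs give more than $n$ distinct functions $0^ny^\infty$, so one of them, $f$, has $\mu(f)\ge n$. Then $f$ lies in some $\mathcal C_r$, yet $\mathbf M_r$ conjectures $z<\mu(f)$ on $f$, a contradiction. ■

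The next two theorems use the same learners. By Lemma 2 with $\sigma_n=\Lambda$, there is an $s\le4c$ such that
$$A=\{x\mid(\Lambda,x)\text{ is $s$-good}\}$$
is infinite. Write $a(x)=a_s(\Lambda,x)$. For $x\in A$ we have $a(x)=\mu(x^\infty)$, so $a$ is unbounded on $A$. Put
$$\mathcal A=\{x^\infty\mid x\in A\},\qquad \mathcal B_r=\{x^ty^\infty\mid t\ge1,\ y\ne x,\ a(x)\text{ is defined, and }(x^t,y)\text{ is $r$-good}\}.$$

The machine $\mathbf L_r$ reads $x=f(0)$, computes $a(x)$ and conjectures it. If it then finds $x^ty\subseteq f$ with $y\ne x$, it computes $a_r(x^t,y)$ and switches to that conjecture. Thus $\mathbf L_r$ $\mathbf{MinEx}_\psi$-identifies $\mathcal A\cup\mathcal B_r$ with at most one change of conjecture. We sort the functions by the direction of this change.

**Theorem 2** $(\forall$ *Kolmogorov numbering* $\psi)\,[\mathbf{MinDecEx}_\psi-\mathbf{MinIncEx}_\psi\ne\emptyset]$.

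PROOF. The machine $\mathbf L_r$ $\mathbf{MinDecEx}_\psi$-identifies
$$\mathcal C_r=\mathcal A\cup\{f\in\mathcal B_r\mid\mu(f)<a(f(0))\}.$$
Suppose each $\mathcal C_r$ is $\mathbf{MinIncEx}_\psi$-identified by a machine $\mathbf M_r$. Given $n$, search for $x\in N$ and $t\ge1$ such that $a(x)$ and all the $\mathbf M_r(x^t)$ are numbers $\ge b_n$. The search ends, since any $x\in A$ with $a(x)\ge b_n$ qualifies for large $t$. Let $\sigma_n=x^t$ for the first pair found. (This $x$ need not lie in $A$.)

By Lemma 2, some pair $(\sigma_n,y)$ with $y\in I_n$ is $r$-good for some $r$. For $f=\sigma_ny^\infty=x^ty^\infty$ we have
$$\mu(f)<cy<b_n\le a(x)<cx .$$
Hence $y\ne x$ and $f\in\mathcal C_r$. But $\mathbf M_r(\sigma_n)\ge b_n>\mu(f)$, a contradiction. ■

**Theorem 3** $(\forall$ *Kolmogorov numbering* $\psi)\,[\mathbf{MinIncEx}_\psi-\mathbf{MinCoSuper}_\psi\ne\emptyset]$.

PROOF. The machine $\mathbf L_r$ $\mathbf{MinIncEx}_\psi$-identifies
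$$\mathcal C_r=\mathcal A\cup\{f\in\mathcal B_r\mid\mu(f)>a(f(0))\}.$$
Suppose each $\mathcal C_r$ is $\mathbf{MinCoSuper}_\psi$-identified by a machine $\mathbf M_r$. Let $S_n(\sigma)$ be the set of $q<b_n$ that at least one $\mathbf M_r$ does not erase on $\sigma$. Fix $F\subseteq A$ with $8c$ elements, and let $m=\max\{a(x)\mid x\in F\}$.

Given $n$, for all large $t$ and all $x\in F$ the set $S_n(x^t)$ contains only programs for $x^\infty$. These $8c$ sets are then disjoint. So a search finds a segment $\sigma_n=x^t$, with $x\in F$ and $t\ge1$, such that
$$\operatorname{card}(S_n(\sigma_n))\le b_n/(8c)=2^{n-2}.$$

Take $n$ from Lemma 2 with $2^n>\max F$ and $2^{n-2}>m+1$. The good pairs give at least $2^{n-1}$ functions $\sigma_ny^\infty$, whose minimal programs are distinct and below $b_n$. More than $2^{n-2}$ of these functions have minimal program above $m$. Each such function lies in some $\mathcal C_r$, so its minimal program lies in $S_n(\sigma_n)$. This contradicts the choice of $\sigma_n$. ■

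### 4.2 A Special Kolmogorov Numbering

The remaining separation of [7] concerns one numbering. We prove it in the stronger form given in Theorem 24 of [7].

**Theorem 4** *There are a Kolmogorov numbering $\psi$ and a class $\mathcal C\in\mathbf{MinCoSuper}_\psi$ such that $\mathcal C\notin\mathbf{MinCoAll}_\eta$ for every Gödel numbering $\eta$, in particular for $\eta=\psi$.*

PROOF. Put $\psi_{4i+4}=\beta_i$ for some Kolmogorov numbering $\beta$, which makes $\psi$ one too. Let $T$ be the set of remaining programs. Put $\psi_0=0^\infty$ and, for $q\in T\cap I_n$,
$$\psi_q(x)=\begin{cases}q,&\text{if $\varphi_n(n)$ halts within $x$ steps with a value $\le x$;}\\0,&\text{otherwise.}\end{cases}$$
Let $\mathcal C=\{f\in\mathcal R\mid\mu(f)\in T\}$. The programs in $T$ are total, so a machine can erase those that disagree with its input, together with all programs outside $T$. Hence $\mathcal C\in\mathbf{MinCoSuper}_\psi$.

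Suppose $\mathbf M$ $\mathbf{MinCoAll}_\eta$-identifies $\mathcal C$. Let $p$ be a recursive translation of $\psi$ into $\eta$, and let $z$ be the minimal $\eta$-program for $0^\infty\in\mathcal C$. Let $g(n)$ be the least $t$ such that on $0^t$ the machine $\mathbf M$ erases all programs $\le\max p(I_n)$ other than $z$. Then $g$ is recursive, so $g=\varphi_n$ for some $n\ge2$.

The $3\cdot2^{n-2}$ programs $q\in T\cap I_n$ compute distinct functions $0^tq^\infty$ with $t\ge g(n)$, and none of these functions has a second program in $T$. Fewer than $2^{n-1}$ programs below $2^{n+1}$ lie outside $T$, so one of these $\psi_q$ is in $\mathcal C$. Its minimal $\eta$-program is at most $p(q)$ and differs from $z$. Thus $\mathbf M$ erases that program on $\psi_q$, a contradiction. ■

### 4.3 The Conjecture of Jain, Kinber and Wiehagen

**Theorem 5** $(\forall$ *Kolmogorov numbering* $\psi)\,[\mathbf{MinCoSuper}_\psi-\mathbf{MinCoAll}_\psi\ne\emptyset]$.

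PROOF. Suppose the two criteria coincide. We first extract a test that tells the minimal program of a function from its other short programs. We then use the test to produce too many short programs.

Let $c$ and $b_n$ be as in Section 4.1. For a partial recursive $h$ and $1\le j\le5c$, compute $h(0),h(1),\dots$ in turn until some $x\ge2$ with $h(x)=j$ appears, and put $h^{(j)}=h[x]\,j^\infty$. If none appears, $h^{(j)}$ is nowhere defined. By (K) there are constants $c_j$ with $\mu(\psi_q^{(j)})<c_j(q+1)$ for all $q$. So, with $d=c\cdot\max_jc_j$,
$$\mu(h)<cy\ \Longrightarrow\ \mu(h^{(j)})<dy\qquad(1\le j\le5c).\tag{1}$$

Enumerate the sets $Y_y=\{q<dy\mid\psi_q(0)=y\}$ uniformly and without repetitions. Call $y$ *sparse* if $\operatorname{card}(Y_y)\le4d$. These sets are disjoint, so each $I_n$ contains at least $2^{n-1}$ sparse numbers.

**Claim** *There are a machine $\mathbf E$ and a number $e$ with the following property. Let $f\in\mathcal R$ be such that $y=f(0)$ is sparse, $f(1)=e$ and $\mu(f)\in Y_y$. Then on $f$ the machine $\mathbf E$ does not erase $\mu(f)$, but erases every other program for $f$ in $Y_y$.*

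*Proof of the Claim.* For distinct $r,s\in\{1,\dots,4d\}$ define a machine $\mathbf L_{r,s}$ as follows. On $f$ it waits for the $r$-th element $u$ and the $s$-th element $v$ of $Y_{f(0)}$. It then erases all programs other than $u$ and $v$. It also erases $u$ if $\varphi_{f(1)}$, read as a possibly partial machine, is found to erase $v$ on $f$.

By assumption, some machine $\mathbf M_{r,s}$ $\mathbf{MinCoAll}_\psi$-identifies every function that $\mathbf L_{r,s}$ $\mathbf{MinCoSuper}_\psi$-identifies. The machine $\mathbf E$ treats all pairs $(r,s)$ in parallel. For each pair it waits for the same $u$ and $v$, and erases $v$ if $\mathbf M_{r,s}$ does. Let $e$ be a $\varphi$-index of $\mathbf E$, and let $f$ be as in the Claim.

Suppose $\mathbf E$ erases $v=\mu(f)$ on account of the pair $(r,s)$. Then $\mathbf L_{r,s}$ leaves only $v$ unerased, so it identifies $f$. Hence $\mathbf M_{r,s}$ does not erase $v$, a contradiction.

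Now suppose $\mathbf E$ fails to erase a program $v\in Y_y$ for $f$ other than $u=\mu(f)$. Let $r$ and $s$ be the positions of $u$ and $v$ in $Y_y$. Then $\mathbf L_{r,s}$ leaves exactly $u$ and $v$ unerased, so again it identifies $f$. Hence $\mathbf M_{r,s}$ erases $v$, and so does $\mathbf E$, a contradiction. This proves the Claim.

We next define a numbering $\eta$. The function $\eta_y$ is the union of the values taken by the segment $\sigma$ below.

> Definition of $\eta_y$.
>
> Let $\sigma=(y,e)$. Run stages $1,\dots,5c$ in order.
>
> Begin stage $j$.
>
> 1. Append $j$ to $\sigma$.
> 2. Search for $q\in Y_y$ such that $\sigma j\subseteq\psi_q$ and $\mathbf E$ does not erase $q$ on $\sigma j$.
> 3. If $q\ge cy$, return to step 1. Otherwise let $q_j=q$.
>
> End stage $j$.
>
> End of Definition of $\eta_y$.

Take $n$ from Lemma 1 for $\eta$, and let $y\in I_n$ be sparse. We show that every stage ends. During stage $j$ the function $f=\sigma j^\infty$ does not change, and it equals $\eta_y^{(j)}$. By (1), $\mu(f)\in Y_y$, so the Claim applies to $f$. In particular every search in step 2 succeeds, because $\mu(f)$ qualifies.

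If stage $j$ never ended, then $\eta_y=f$, and so $\mu(f)<cy$. Also some $q\ge cy$ in the finite set $Y_y$ would be found infinitely often. This $q$ would be a nonminimal program for $f$ that $\mathbf E$ never erases on $f$, contrary to the Claim.

Thus $q_1,\dots,q_{5c}$ all exist. They are distinct: if $\sigma$ has length $t$ at the end of stage $j$, then $\psi_{q_j}(t)=j$, whereas $\psi_{q_i}(t)=j+1$ for $i>j$. So for each sparse $y\in I_n$ there are at least $5c$ programs $q<b_n$ with $\psi_q(0)=y$. This gives at least $5c\cdot2^{n-1}>b_n$ programs below $b_n$, which is impossible. ■

Proposition 1 and Theorems 1, 2, 3 and 5 determine all inclusions among the criteria.

**Corollary 1** *In every Kolmogorov numbering $\psi$, each inclusion written $\subseteq$ in Proposition 1 is proper, and $\mathbf{MinDecEx}_\psi$ is incomparable with each of $\mathbf{MinCoAll}_\psi$, $\mathbf{MinCoSuper}_\psi$ and $\mathbf{MinIncEx}_\psi$.*
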